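\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clamp}{clamp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bq}{\mathbf q}\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bv}{\mathbf v}\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}\newcommand{\bp}{\mathbf p}\newcommand{\bH}{\mathbf H}
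\newcommand{\bB}{\mathbf B}\newcommand{\bU}{\mathbf U}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bI}{\mathbf I}\newcommand{\cI}{\mathcal I}\newcommand{\cS}{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Below the Finite-Grid Floor: The Exact Gain from\\ Amplified Routing in Quantized Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantization-aware training (QAT) accumulates gradients in a full-precision shadow weight. Quantization with amplified routing (QAR) keeps only the integer codes and moves each code with probability proportional to the power $\gamma+1$ of its signal. QAR with large $\gamma$ has been observed to beat QAT at two bits, yet its known error floor does not depend on $\gamma$. We determine what amplification gains when the curvature $\bH$ of a loss on $d$ weights lies in a uniformly random subspace of dimension $n\ll d$. Under a mild condition on the spectrum, for every convex loss and every $N$ with $n\le N\ll d$, QAR with a damped and clipped route ends with excess loss at most
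\[
(1+o(1))\,\frac{s^2}{8d\,\min\{\gamma+1,\;2\log(d/N)\}}\int_0^\infty\big(\tr \bH(\bH+\lambda\bI)^{-1}\big)^2\dd\lambda ,
\]
where $s$ is the grid spacing, while choosing no coordinate with probability above $1/N$. For large $\gamma$ this is optimal, including the constant. On quadratic losses no process with the same spread does better, whatever its memory and computing power. We also prove that, for flat and slowly decaying power-law spectra, every endpoint that QAT can reach with SGD or momentum has loss larger than that of QAR by a factor $\Omega(\log(d/n))$.
\end{abstract}

\section{Introduction}

The cost of serving a large neural network is dominated by storing and moving its weights, so these are often kept at two to four bits. Post-training methods such as GPTQ \citep{gptq} and QuIP \citep{quip} choose the low-bit weights in a single pass. When this loses too much accuracy, quantization-aware training (QAT) repairs the model with gradient steps \citep{bengio,courbariaux}. Both approaches aim at
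\begin{equation}\label{eq:problem}
\min_{\bq\in\mathcal Q}f(\bq),
\end{equation}
where $f:\R^d\to\R$ is the full-precision loss and $\mathcal Q$ is a finite grid of deployable \emph{endpoints}.

QAT approaches \eqref{eq:problem} through a shadow weight $\bx_t$, which it updates with gradients taken at the rounded point $Q(\bx_t)$. \citet{xu} modeled the resulting motion of $Q(\bx_t)$ by random boundary crossings and proposed to sample those crossings directly. Their method, QAR-$\gamma$, stores no shadow weight and moves a coordinate with probability proportional to the power $\gamma+1$ of its update signal. The choice $\gamma=0$ imitates QAT. In their two-bit experiments, however, the exponents used were $16$ and $8$, and QAR ended with lower loss than the method it was derived from. This raises the question we study: \textbf{how far can amplification lower the endpoint loss, and can it reach endpoints that shadow-weight training cannot?}

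The difficulty is that amplification need not help at all. On a separable quadratic, nearest rounding is already optimal. Any gain must come from coordinates that compensate for one another, and an analysis based on a diagonal upper bound for the curvature cannot detect this.

\paragraph{Existing Explanations.} Three lines of work bear on the question. The first studies training without shadow weights. It treats their removal as a cost, either to be quantified \citep{li2017} or to be offset \citep{eco}. The guarantee of \citet{xu} shows that amplification can speed up descent, but its floor is the same for every $\gamma$. The second line studies rounding with curvature information. For an incoherent Hessian $\bH$ and grid spacing $s$, error feedback gives loss of order $s^2(\tr\bH^{1/2})^2/d$, up to an incoherence factor \citep{quip}. This is $s^2n^2/d$ when $\bH$ is a projection of rank $n$. The third line studies random vector balancing, where online algorithms reach the same order \citep{bansal,bogdanov} and overlap-gap barriers appear a factor $\log(d/n)$ lower \citep{gamarnik,bogdanov}. None of these results says how the loss of QAR depends on its amplifier, or compares it with the loss of QAT.

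\paragraph{Contribution.} Our contributions are three-fold. All concern curvature that lies in a random subspace of dimension $n\ll d$. First, we prove that amplification divides the loss floor by $\gamma+1$, up to a limit of $2\log(d/n)$ (Theorem~\ref{thm:upper}). The result holds for the last iterate on a finite codebook, including binary and ternary ones. It covers convex losses with a damped Newton route, and nonconvex Polyak--\L ojasiewicz losses with the gradient route.

Second, we prove a converse with the same constant (Theorem~\ref{thm:lower}). Call an endpoint process $N$-diffuse if it never selects a coordinate with probability above $1/N$. For $n\le N\ll d$, the smallest quadratic loss that such a process reaches in polynomially many moves is
\begin{equation}\label{eq:headline}
(1+o(1))\,\frac{s^2}{16\,d\log(d/N)}\int_0^\infty\big(\tr\bH(\bH+\lambda\bI)^{-1}\big)^2\dd\lambda ,
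\end{equation}
and QAR attains it. Within this class, the result settles the choice of both the route and the amplifier.

Third, we bound the loss of every endpoint that QAT can reach with SGD or momentum, without assuming a crossing model (Theorem~\ref{thm:qat}). It follows that QAR can beat QAT by an unbounded factor, whatever stepsizes and stopping time QAT uses.

\section{Preliminaries}

Fix a constant $K$ and a set $\mathcal K$ of consecutive integers with $\{0,1\}\subseteq\mathcal K\subseteq[-K,K]$. The endpoints are $\mathcal Q=s\mathcal K^d$, and $Q$ rounds each coordinate to the nearest level. This includes every symmetric $b$-bit codebook with $b\ge2$. We take $d$ even. Norms are Euclidean or spectral unless marked, and logarithms are natural.

We recall one step of QAR-$\gamma$ on a group $G$ of coordinates \citep{xu}. At the endpoint $\bq=s\mathbf k$, given a \emph{route} $\bu$, set
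\begin{equation}\label{eq:qar}
a_i=|u_i|\,\one\{k_i-\sign(u_i)\in\mathcal K\},\qquad
b_i=\frac{a_i^\gamma}{|G|^{-1}\sum_{j\in G}a_j^\gamma},\qquad
p_i=\min\Big\{\frac{\eta a_ib_i}{s},1\Big\}.
\end{equation}
Independently for each $i\in G$, the code $k_i$ is replaced by $k_i-\sign(u_i)$ with probability $p_i$. If all $a_i$ vanish, we set $b_i=1$. In all cases $\sum_{i\in G}b_i=|G|$.

\begin{assumption}[Loss]\label{ass:loss}
The loss $f\ge0$ is differentiable and vanishes at the pretrained checkpoint $\bw$. There is a matrix $\bH\succeq0$, with largest eigenvalue $\lambda_1>0$, such that
\[
f(\by+\bv)\le f(\by)+\ip{\nabla f(\by)}{\bv}+\tfrac12\bv^\top\bH\bv\qquad\text{for all }\by,\bv .
\]
In addition, either \textup{(C)} $f$ is convex, or \textup{(PL)} $\norm{\nabla f}^2\ge2\mu f$ for some $0<\mu\le\lambda_1$.
\end{assumption}

The main example is the \emph{quadratic loss} $f(\bq)=\frac12(\bq-\bw)^\top\bH(\bq-\bw)$, which we treat under case (C). Our routes are gradients of damped losses $f_h$, $h\ge0$, with $f_0=f$. These and their curvature bounds $\bB_h$ are
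\begin{align*}
\text{(C)}\quad&f_h(\by)=\min_{\by'}\Big\{f(\by')+\frac{\norm{\by-\by'}^2}{2h}\Big\},&&\bB_h=\bH(\bI+h\bH)^{-1};\\
\text{(PL)}\quad&f_h(\by)=\frac{f(\by)}{1+\mu h},&&\bB_h=\frac{\bH}{1+\mu h}.
\end{align*}
In case (C), $f_h$ is the Moreau envelope. For the quadratic loss its gradient is the damped Newton direction $(\bI+h\bH)^{-1}\nabla f$. In case (PL), damping only rescales the stepsize.

\begin{lemma}[Damping]\label{lem:damping}
Under Assumption~\ref{ass:loss}, for all $h,\Delta\ge0$ and all $\by,\bv$,
\begin{align}
0\le f_h(\by+\bv)&\le f_h(\by)+\ip{\nabla f_h(\by)}{\bv}+\tfrac12\bv^\top\bB_h\bv,\label{eq:majorize}\\
f_h(\by)&\le f_{h+\Delta}(\by)+\tfrac\Delta2\norm{\nabla f_h(\by)}^2.\label{eq:undamp}
\end{align}
Consequently $\nabla f_h$ lies in the range of $\bH$, $\norm{\nabla f_h}^2\le2\lambda_1f_h$, and $f_h(\by)\le\frac12(\by-\bw)^\top\bB_h(\by-\bw)$.
\end{lemma}

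The proof is in Appendix~\ref{app:damping}. The spectrum enters our results through
\[
\psi(h)=\tr\bB_h,\qquad \cI=\int_0^\infty\psi(h)^2\dd h,\qquad R=\frac{\cI}{\tr\bH}.
\]
In case (PL), $\cI=(\tr\bH)^2/\mu$. In case (C), the substitution $\lambda=1/h$ shows that $\cI$ is the integral in \eqref{eq:headline}, and
\begin{equation}\label{eq:spectral}
\cI\le(\tr\bH^{1/2})^2,\qquad \int_h^\infty\psi(h')^2\dd h'\le\rank(\bH)\,\psi(h).
\end{equation}
The first bound is the triangle inequality in $L^2(\dd h)$, since $\int_0^\infty\lambda^2(1+h\lambda)^{-2}\dd h=\lambda$. The second follows from Jensen's inequality in the form $\psi(h+h')\le\psi(h)/(1+h'\psi(h)/\rank\bH)$. For a projection of rank $n$, $\cI=n^2$.

\section{Random Orientation and Signal Imbalance}

Amplification helps only when some signals are much larger than others. The following model makes this imbalance computable.

\begin{model}[Randomly oriented curvature]\label{model:haar}
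We have $\bH=\bU^\top\operatorname{diag}(\lambda_1,\dots,\lambda_n)\bU$, where $\lambda_1\ge\dots\ge\lambda_n\ge0$ are deterministic and $\bU$ is a uniformly random $n\times d$ matrix with orthonormal rows. Its row space is $\cS$. The checkpoint $\bw$ is independent of $\bU$, and $\norm{Q(\bw)-\bw}^2/(s^2d)\in[1/K,K]$ with high probability. In case \textup{(C)}, $R\ge\log^{12}d$. In case \textup{(PL)}, $\mu$ is deterministic and $\lambda_1\log^{12}d\le\tr\bH\le\mu n$.
\end{model}

``With high probability'' and $o(1)$ refer below to $d\to\infty$, with $n$ and the spectrum allowed to depend on $d$. In both cases $\log^{12}d\le R\le n$ and $\psi(h)\le n/h$. The lower bound on $R$ says that the loss floor is much larger than the cost of a single move. Low rank arises when there are fewer fitted outputs than weights. A uniformly random orientation is the idealized effect of rotating the weights before quantization \citep{quip,quarot}. The loss may depend on $\bU$ and $\bw$ in any way that respects Assumption~\ref{ass:loss}.

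Write $\ell=\log(d/n)$, let $\bar\Phi$ be the standard normal tail, and let $\rho(\bg)=\norm{\bg}/\sqrt d$. Every vector in $\cS$ has nearly Gaussian coordinates, far into the tail.

\begin{lemma}[Signal profile]\label{lem:profile}
For each $\delta\in(0,1)$ there are constants $C_\delta$ and $D$ with the following property. Let $n\le N\le d/D$ be an integer and let $I\subseteq[d]$ be independent of $\bU$. With high probability, every nonzero $\bg\in\cS$ satisfies
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\big|\#\{i\in I:g_i>z\rho(\bg)\}-|I|\bar\Phi(z)\big|\le\delta|I|\bar\Phi(z)+C_\delta n\ell$ for all $0\le z\le\sqrt{2\ell}$;
\item $\frac1N\sum_{i\in S}g_i^2\le2(1+\delta)\log(d/N)\,\rho(\bg)^2$ for all sets $S$ of size $N$.
\end{enumerate}
\end{lemma}

For a number $M<d$, define a clipping level and a gain by
\[
\kappa(M)=\sqrt{(2-\delta)\log(d/M)},\qquad \Gamma(M)=(1-6\delta)\min\{\gamma+1,\;2\log(d/M)\}.
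\]

\begin{proposition}[Gain of the power amplifier]\label{prop:gain}
For each $\delta\in(0,1/12)$ there is a constant $D$ with the following property. Let $n\le n\ell\le M\le d/D$, and fix a group $G$ of $d/2$ coordinates. With high probability the following holds for all $\gamma>0$, all nonzero $\bg\in\cS$, and all endpoints that differ from $Q(\bw)$ in at most $M$ coordinates of $G$. If the route is $\bg$ clipped coordinatewise at $\pm\kappa(M)\rho(\bg)$, then
\begin{equation}\label{eq:gain}
\sum_{i\in G}b_ia_i^2\ge\tfrac12\Gamma(M)\norm{\bg}^2,
\end{equation}
and at least $M$ coordinates attain $\max_{i\in G}a_i$.
\end{proposition}

Both proofs are in Appendix~\ref{app:profile}. The left side of \eqref{eq:gain} is the weighted signal in the descent bound of \citet{xu}, who show that it is at least $\sum_{i\in G}a_i^2$. The factor $\gamma+1$ comes from the identity $\E|\xi|^{\gamma+2}=(\gamma+1)\E|\xi|^\gamma$ for a standard normal $\xi$. The limit on changed coordinates matters because a finite codebook can run out of feasible moves among the strongest signals.

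\section{The Endpoint Loss of Amplified Routing}

\subsection{The Proposed Schedule}

Each move gains a first-order signal and pays a curvature cost. Later moves can repair part of that cost, so an early move should be charged less than a late one. We implement this by descending $f_h$ while $h$ decreases to zero. By \eqref{eq:undamp}, lowering $h$ costs a multiple of $\norm{\nabla f_h}^2$. By \eqref{eq:gain}, an amplified step can pay for a decrease in $h$ that is proportional to $\Gamma$.

Algorithm~\ref{alg:qar} runs this schedule in two phases. The first removes the large error of nearest rounding with half of the coordinates. The second uses the other half, whose feasible moves are still intact. Only the codes and the position in the schedule change from step to step.

\begin{algorithm}[t]
\caption{QAR-$\gamma$ with a damped and clipped route}\label{alg:qar}
\begin{algorithmic}[1]
\Require exponent $\gamma>0$, spread $N$, accuracy $\delta$, a fixed partition of $[d]$ into halves $G_1,G_2$
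\State set $\bq=Q(\bw)$, \ $N_1=\max\{N,n^{1/4}d^{3/4}\}$, \ $N_2=\max\{N,n^{1-\delta}d^{\delta}\}$
\State set $h^{(1)}=Knd\ell/(\delta\cI)$, \ $h^{(2)}=n^2/(\delta\cI)$, \ $h^{(3)}=0$
\For{$j=1,2$}
\State take the largest $\eta\le d^{-4}/\lambda_1$ such that $\Delta=\eta\Gamma(N_j)/2$ divides $h^{(j)}-h^{(j+1)}$
\For{$h=h^{(j)}-\Delta,\ h^{(j)}-2\Delta,\ \dots,\ h^{(j+1)}$}
\State set $\bg=\nabla f_h(\bq)$ and $\bu=\clamp\big(\bg;-\kappa(N_j)\rho(\bg),\kappa(N_j)\rho(\bg)\big)$
\State update $\bq$ by the step \eqref{eq:qar} on $G_j$
\EndFor
\EndFor
\Ensure the last endpoint $\bq_{\rm out}$
\end{algorithmic}
\end{algorithm}

\subsection{Finite-Grid Loss Bounds for QAR}

\begin{theorem}[Amplification divides the floor]\label{thm:upper}
For every $\varepsilon>0$ there are constants $\delta$ and $D$, depending only on $\varepsilon$ and $K$, with the following property. Suppose Assumption~\ref{ass:loss} and Model~\ref{model:haar} hold, $n\le N\le d/D$, and $\gamma>0$. Then Algorithm~\ref{alg:qar} takes polynomially many steps, and with high probability
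\begin{equation}\label{eq:upper}
f(\bq_{\rm out})\le(1+\varepsilon)\,\frac{s^2\,\cI}{8d\,\min\{\gamma+1,\;2\log(d/N)\}}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For a given spacing $s$, the bound is the same for two levels as for many.

\begin{remark}[Comparison with error feedback]
Take the quadratic loss with $\bH$ a projection of rank $n$. Under the usual model of uniform rounding errors, the loss of GPTQ is $s^2/24$ times the sum of the Cholesky pivots \citep{quip}. In a fixed order the nonzero pivots have means $(n-k)/(d-k)$, $0\le k<n$, which gives about $s^2n^2/(48d)$. The bound \eqref{eq:upper} is smaller once $\gamma>5$ and $d/N$ is large.
\end{remark}

\begin{corollary}[Vector balancing]\label{cor:balancing}
Let $\bZ$ be an $n\times d$ standard Gaussian matrix with $\log^{12}d\le n\le d/D(\varepsilon)$. With high probability, QAR finds in polynomially many steps a vector $\boldsymbol\sigma\in\{\pm1\}^d$ with
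$\norm{\bZ\boldsymbol\sigma}\le(1+\varepsilon)\,n/\sqrt{2\log(d/n)}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} to the quadratic loss with $\bU=(\bZ\bZ^\top)^{-1/2}\bZ$, all $\lambda_a=1$, $\mathcal K=\{0,1\}$, $s=1$, $\bw=\frac12\one$, $N=n$ and $\gamma=2\ell$. Then $\boldsymbol\sigma=2(\bq_{\rm out}-\bw)$ has $\norm{\bU\boldsymbol\sigma}^2\le(1+\varepsilon)n^2/(2d\ell)$. Also $\norm{\bZ\boldsymbol\sigma}\le\norm{\bZ}\norm{\bU\boldsymbol\sigma}$, and $\norm\bZ\le\sqrt d+2\sqrt n$ with high probability.
\end{proof}

For this problem, \citet{bogdanov} give an algorithm with $\norm{\bZ\boldsymbol\sigma}=O(n)$ and an overlap-gap barrier below order $n/\sqrt{\log(d/n)}$. Corollary~\ref{cor:balancing} reaches the order of that barrier, including when $d$ is a large power of $n$.

\subsection{A Matching Lower Bound}

We next ask whether another route or amplifier could do better. Some restriction is needed, because a rule that may name any coordinate can compute the solution of \eqref{eq:problem} and walk to it. We restrict only how predictable the next crossing is.

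\begin{model}[Diffuse crossing model]\label{model:diffuse}
A random sequence of endpoints starts at $\bq_0=Q(\bw)$, and $\bq_{t+1}$ differs from $\bq_t$ by one level in one coordinate $I_t$. It is \emph{$N$-diffuse} if
\[
\Pr(I_t=i\mid\bH,\bw,\bq_0,\dots,\bq_t)\le1/N\qquad\text{for all $t$ and $i$}.
\]
\end{model}

The rule that generates the sequence may know $\bH$ and $\bw$ and may use unlimited memory and computation. With high probability, the moves of Algorithm~\ref{alg:qar} agree with an initial segment of an $N$-diffuse sequence (Appendix~\ref{app:serial}).

\begin{theorem}[Limit of diffuse endpoint dynamics]\label{thm:lower}
For every $\varepsilon>0$ there is a constant $D$, depending only on $\varepsilon$ and $K$, with the following property. Consider the quadratic loss under Model~\ref{model:haar} and an integer $N$ with $n\le N\le d/D$. For every $N$-diffuse sequence, with high probability,
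\[
\min_{t\le\exp(R^{1/4})}f(\bq_t)\ge(1-\varepsilon)\,\frac{s^2\,\cI}{16\,d\log(d/N)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The horizon is at least $\exp(\log^3d)$, so it exceeds every polynomial. Together with Theorem~\ref{thm:upper} at $\gamma=2\log(d/N)$, this proves \eqref{eq:headline}, with a relative error that vanishes as $d/N\to\infty$.

\begin{remark}[Parallel steps]\label{rem:parallel}
The same bound holds for polynomially many parallel steps with independent crossings, provided $\norm{\bp_t}_\infty\le\min\{1/4,\norm{\bp_t}_1/(4N)\}$ at each step (Appendix~\ref{app:serial}). The probabilities may come from any route and amplifier, including those built on Adam.
\end{remark}

\subsection{Separation from Shadow-Weight Training}

QAT starts from $\bx_0=\bw$ and deploys $Q(\bx_t)$. On the quadratic loss all gradients lie in $\cS$, and so do the minibatch gradients of a least-squares problem with Hessian $\bH$. Hence $\bx_t\in\bw+\cS$ under SGD, under momentum, and under any preconditioner that is a function of $\bH$. We bound the loss over this entire affine space.

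\begin{theorem}[Endpoints reachable by QAT]\label{thm:qat}
Consider the quadratic loss under Model~\ref{model:haar}, with $\bw\sim\mathcal N(0,\tau^2s^2\bI)$ for a constant $\tau>0$. There are constants $c,D>0$, depending only on $\tau$ and $K$, such that if $d\ge Dn$, then with high probability
\[
\inf_{\bx\in\bw+\cS}f(Q(\bx))\ge c\,\frac{s^2\lambda_nn^2}{d}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:qat}. It shows that the relevant part of $\bw+\cS$ meets too few quantization cells to contain a better endpoint.

\begin{corollary}[QAR beats QAT by an unbounded factor]\label{cor:separation}
In Theorem~\ref{thm:qat}, let $\lambda_a=a^{-\beta}$ for a fixed $\beta\in[0,2)$, and let $Dn\le d\le n^{O(1)}$ with $D$ large enough. Run Algorithm~\ref{alg:qar} with $N=n$ and $\gamma=2\log(d/n)$. There is a constant $c>0$ such that, with high probability,
\[
\inf_{\bx\in\bw+\cS}f(Q(\bx))\ge c\log(d/n)\,f(\bq_{\rm out}).
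\]
\end{corollary}

\begin{proof}
Monotonicity of $\cI$ in the eigenvalues and \eqref{eq:spectral} give $n^{2-\beta}\le\cI\le C_\beta n^{2-\beta}$. Thus $R$ is at least a positive power of $n$, and Theorems~\ref{thm:upper} and~\ref{thm:qat} apply.
\end{proof}

For $\beta=0$ the signal in Algorithm~\ref{alg:qar} is a multiple of the endpoint gradient. The two methods then use the same oracle, and the one without a shadow weight reaches the lower loss.

\section{Conclusion and Limitations}

When many weights share a low-dimensional curvature, a few moves carry much more signal than the rest at nearly the same curvature cost. The power amplifier selects these moves. Under random orientation this divides the loss floor by $\gamma+1$, up to $2\log(d/n)$, and a damped Newton route makes the result optimal among diffuse endpoint processes. Linear accumulation of gradients in a shadow weight cannot reach this level for the spectra of Corollary~\ref{cor:separation}.

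\noindent\textbf{Limitations.} The results are asymptotic and assume exact signals and low-rank, randomly oriented curvature. They identify a mechanism, but do not show that it causes the two-bit results of \citet{xu}. The stepsize and the exponent $12$ were chosen to keep the proofs short. In case (C), each route requires a proximal step. Theorem~\ref{thm:lower} is not a hardness result for arbitrary algorithms. Theorem~\ref{thm:qat} does not cover updates that leave $\cS$, such as Adam or weight decay.

\appendix

\section{Related Work}

\paragraph{Direct updates of quantized weights.} Bop flips a binary weight when its averaged gradient passes a threshold \citep{bop}, and DQT applies stochastic rounding to each update \citep{dqt}. The QAR framework, the power amplifier and the description of training by crossing probabilities are due to \citet{xu}. Our one-step estimate \eqref{eq:drift} adapts their descent argument to a changing potential. Selecting large gradient coordinates is the classical Gauss--Southwell rule \citep{nutini}. In continuous optimization it improves the rate of convergence, whereas here it improves the final loss.

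\paragraph{Analyses of QAT and of rounding.} \citet{li2026} explain QAT through a pull toward a low-loss basin, and \citet{ichikawa} derive high-dimensional limits for isotropic linear regression. \citet{discquant} exploit low-rank gradients through discrepancy theory, and \citet{runguo} computes the high-rate limit of GPTQ under Haar rotation. These works do not treat amplified selection.

\paragraph{Algorithmic thresholds.} The logarithmic scale in \eqref{eq:headline} appears as a barrier for the symmetric binary perceptron \citep{gamarnik,barbier} and for its Euclidean variant \citep{bogdanov}. For isotropic Gaussian data and fixed $d/n$, \citet{huang} characterize by stochastic control what Lipschitz algorithms can achieve on the hypercube, and they attain it by message passing. They also announce a companion study of the asymptotics for the symmetric perceptron, so we claim no priority for Corollary~\ref{cor:balancing} at fixed $d/n$. Our results allow unbounded $d/n$ and general spectra. Theorem~\ref{thm:lower} assumes no regularity in the input and covers superpolynomially long runs.

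\section{Proofs for Damping and Signal Imbalance}

In all proofs we rescale so that $s=1$ and $\lambda_1=1$.

\subsection{Proof of Lemma~\ref{lem:damping}}\label{app:damping}

In case (PL), \eqref{eq:majorize} is immediate, and
\[
f_h-f_{h+\Delta}\le\frac{\Delta\mu f}{(1+\mu h)^2}\le\frac\Delta2\norm{\nabla f_h}^2 .
\]
In case (C) we use standard properties of the Moreau envelope \citep[Chapter~12]{bauschke}. It is convex and differentiable, it satisfies $(f_h)_\Delta=f_{h+\Delta}$, and $\nabla f_h(\by)=(\by-\by^*)/h=\nabla f(\by^*)$, where $\by^*$ attains the minimum. Testing the minimum for $f_h(\by+\bv)$ at $\by^*+\bv'$ gives
\[
f_h(\by+\bv)\le f_h(\by)+\ip{\nabla f_h(\by)}{\bv}+\tfrac12\bv'^\top\bH\bv'+\frac{\norm{\bv-\bv'}^2}{2h}.
\]
Minimizing over $\bv'$ proves \eqref{eq:majorize}. By convexity,
\[
f_{h+\Delta}(\by)\ge\min_\bv\Big\{f_h(\by)+\ip{\nabla f_h(\by)}{\bv}+\frac{\norm\bv^2}{2\Delta}\Big\},
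\]
which is \eqref{eq:undamp}. The first two consequences follow by minimizing the right side of \eqref{eq:majorize} over $\bv$. The third follows by expanding at $\bw$, where $f_h$ and its gradient vanish. \qed

\subsection{Proofs of Lemma~\ref{lem:profile} and Proposition~\ref{prop:gain}}\label{app:profile}

We use two published results.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item An $n\times k$ standard Gaussian matrix with $k\ge n$ has largest singular value at most $\sqrt k+\sqrt n+x$ and smallest singular value at least $\sqrt k-\sqrt n-x$. Each bound fails with probability at most $e^{-x^2/2}$ \citep[Theorem~II.13]{davidson}.
\item Take $k$ i.i.d.\ points and a class of sets with shatter function $\mathsf S$. With probability at least $1-2\alpha$, every set in the class that has probability $P$ and contains $X$ of the points satisfies
$|X-kP|\le2\sqrt{\max\{X,kP\}\log(4\mathsf S(2k)/\alpha)}$ \citep[Theorem~5.1]{boucheron}.
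\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Realize $\bU=(\bZ\bZ^\top)^{-1/2}\bZ$, where $\bZ$ is standard Gaussian with columns $\mathbf z_i$. Every $\bg\in\cS$ equals $\bZ^\top\bv$ for some $\bv$. With high probability, $|\rho(\bg)/\norm\bv-1|\le2\sqrt{n/d}$ for all $\bv\ne0$.

For (a), the condition $g_i>z\rho(\bg)$ says that $\mathbf z_i$ lies in a halfspace of probability $P=\bar\Phi(z\rho(\bg)/\norm\bv)$. Since $|(\log\bar\Phi)'(x)|\le x+1$ for $x\ge0$, we have $P/\bar\Phi(z)=\exp(O(\ell\sqrt{n/d}))$. This is within $\delta/4$ of $1$ when $D$ is large. Halfspaces in $\R^n$ have $\mathsf S(2d)\le(2ed/(n+1))^{n+1}$. With $\alpha=e^{-n}$, the deviation bound and the AM--GM inequality give $|X-|I|P|\le\frac\delta2|I|P+C_\delta n\ell$, which proves (a).

For (b), take $x^2=2N\log(e^2d/N)$ and a union bound over the at most $(ed/N)^N$ sets $S$. Except with probability $e^{-N}$, every $N$-column submatrix of $\bZ$ has norm at most $\sqrt N\big(2+\sqrt{2\log(e^2d/N)}\big)$. This gives (b) when $D$ is large.
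\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Write $\kappa=\kappa(M)$, $\rho=\rho(\bg)$ and $\ell_M=\log(d/M)$. Let $I_+$ and $I_-$ be the coordinates of $G$ that can move down and up, respectively, at $Q(\bw)$. These sets are independent of $\bU$, and $m=|I_+|+|I_-|\ge d/2$.

Let $X(z)$ count the $i\in G$ such that $|g_i|>z\rho$ and the move in direction $-\sign(g_i)$ is feasible at the current endpoint. Apply Lemma~\ref{lem:profile}(a) to $(I_+,\bg)$ and $(I_-,-\bg)$. Changing $M$ coordinates changes the count by at most $M$, so
\[
|X(z)-m\bar\Phi(z)|\le\delta m\bar\Phi(z)+(2C_\delta+1)M,\qquad0\le z\le\kappa .
\]
The ratio $d\bar\Phi(\kappa)/M$ is at least a constant times $e^{\delta\ell_M/2}/\sqrt{\ell_M}$, which tends to infinity with $D$. For large $D$ the error is therefore at most $2\delta m\bar\Phi(z)$, and $X(\kappa)\ge M$. The latter proves the claim about the maximum.

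Let $\xi$ be standard normal. Integrating $X(z)$ against $rz^{r-1}$ over $[0,\kappa]$ shows, for every $r>0$, that
\[
\sum_{i\in G}(a_i/\rho)^r\quad\text{is within a factor $1\pm2\delta$ of}\quad\tfrac m2\,\E\min\{|\xi|,\kappa\}^r .
\]
The ratio $\sum a_i^{\gamma+2}/\sum a_i^\gamma$ is nondecreasing in $\gamma$, by log-convexity of moments. We may thus bound it below by its value at $\gamma'=\min\{\gamma,(2-2\delta)\ell_M-1\}$. Under the law tilted by $|\xi|^{\gamma'+2}$, the variable $\xi^2$ is chi-square with $\gamma'+3$ degrees of freedom. Its mean is at most $\kappa^2-\delta\ell_M+2$ and its variance is at most $4\ell_M+4$. By Chebyshev's inequality it exceeds $\kappa^2$ with probability at most $\delta$ when $D$ is large. Hence
\[
\frac{\sum_{i\in G}a_i^{\gamma+2}}{\sum_{i\in G}a_i^{\gamma}}
\ge\frac{(1-2\delta)(1-\delta)}{1+2\delta}\,\frac{\E|\xi|^{\gamma'+2}}{\E|\xi|^{\gamma'}}\,\rho^2
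\ge(1-5\delta)(\gamma'+1)\rho^2\ge\Gamma(M)\rho^2 .
\]
Multiplying by $|G|=d/2$ proves \eqref{eq:gain}.
\end{proof}

\subsection{Curvature along a fixed direction}

\begin{lemma}\label{lem:forms}
Let $\bB=\bU^\top\mathbf A\bU$ with $\mathbf A\succeq0$ deterministic and nonzero, and let $\bv$ be a unit vector independent of $\bU$. For $0<\delta\le1$ and an absolute constant $C$,
\begin{align*}
\Pr\big(|d\,\bv^\top\bB\bv-\tr\bB|\ge\delta\tr\bB\big)&\le2\exp\Big(-\frac{\delta^2\tr\bB}{8\norm\bB}\Big),\\
\E\max_i|dB_{ii}-\tr\bB|^2&\le C\norm\bB_F^2\log^2d .
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathbf C=(\mathbf A\oplus\mathbf 0)-(\tr\bB/d)\bI$. This matrix is traceless, with $\norm{\mathbf C}\le\norm\bB$ and $\norm{\mathbf C}_F\le\norm\bB_F$. For a standard Gaussian $\boldsymbol\xi\in\R^d$, the variable $Y=d\,\bv^\top\bB\bv-\tr\bB$ has the law of $\E\big[\boldsymbol\xi^\top\mathbf C\boldsymbol\xi\,\big|\,\boldsymbol\xi/\norm{\boldsymbol\xi}\big]$. Jensen's inequality and the chi-square moment generating function give $\E e^{\theta Y}\le\exp(2\theta^2\norm\bB_F^2)$ for $|\theta|\le1/(4\norm\bB)$. Therefore
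\[
\Pr(|Y|\ge x)\le2\exp\Big(-\frac18\min\Big\{\frac{x^2}{\norm\bB_F^2},\frac{x}{\norm\bB}\Big\}\Big).
\]
The first claim follows from $\norm\bB_F^2\le\norm\bB\tr\bB$. The second follows by a union bound over coordinates and integration in $x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $F=\cI/d$ and $L_h=\max_i(\bB_h)_{ii}$. The function $L_h$ is nonincreasing and at most $1$. Since $1\le\tr\bH\le n$, we have $\log^{12}d\le\cI\le n^2$, and so $F\le d$. Take $\delta<1/12$, so that $\frac12\le\Gamma(N_j)\le2\log d$. The number of steps is then $O(d^6\log d)$.

\medskip\noindent\textbf{Conditions on the instance.}
The integral $\int_0^\infty\norm{\bB_h}_F^2\dd h$ equals $\tr\bH$ in case (C) and is at most $\tr\bH/\mu$ in case (PL). In both cases it is at most $\cI/\log^{12}d$. Lemma~\ref{lem:forms}, Fubini's theorem and Markov's inequality give, with high probability,
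\[
\int_0^\infty(dL_h-\psi(h))^2\dd h=o(\cI),\qquad L_0\le\frac{\tr\bH\log^2d}{d}\le\frac F{\log^{10}d}.
\]
Let $A_j$ be the sum of $d\Delta L_h^2$ over the steps of phase $j$. It exceeds the corresponding integral by at most $d\Delta L_0^2=o(F)$. Since $\int_{h^{(2)}}^\infty\psi^2\le n^2/h^{(2)}=\delta\cI$,
\begin{equation}\label{eq:Aj}
A_1\le(\delta+o(1))F,\qquad A_2\le(1+o(1))F .
\end{equation}
Next, $h\bB_h$ is bounded above by $\bU^\top\bU$ in case (C) and by $\bH/\mu$ in case (PL). Each of these matrices has trace at most $n$, and the ratio of its trace to its norm tends to infinity. Lemmas~\ref{lem:damping} and~\ref{lem:forms} give, with high probability,
\begin{equation}\label{eq:start}
f_{h^{(1)}}(Q(\bw))\le Kn/h^{(1)}=\delta F/\ell .
\end{equation}
For large $D$, Proposition~\ref{prop:gain} applies to $(G_1,N_1)$ and $(G_2,N_2)$. We fix an instance for which all these conclusions hold. From now on, probabilities refer to the algorithm.

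\medskip\noindent\textbf{One step.}
Consider phase $j$, write $\Gamma=\Gamma(N_j)$, and number its steps $t=0,\dots,T-1$. Step $t$ starts at an endpoint $\bq$ and uses a damping value $h$. Define
\[
V_t=f_{h+\Delta}(\bq),\qquad\Sigma_t=\sum_{i\in G_j}b_ia_i^2,\qquad W_t=\sum_{r<t}\eta\Sigma_r ,
\]
and let $V_T$ be the value of $f_{h^{(j+1)}}$ at the end of the phase. Assume $V_0\le F$.

Suppose that fewer than $N_j$ moves have been made in this phase, that no $p_i$ is capped, and that step $t$ moves at most one coordinate. The group $G_j$ was untouched before the phase, so \eqref{eq:gain} applies and gives $\frac\Delta2\norm\bg^2\le\frac\eta2\Sigma_t$. Let $J_i$ indicate a move of coordinate $i$. Since $|g_i|\ge a_i$, Lemma~\ref{lem:damping} gives
\[
V_{t+1}-V_t\le\frac\eta2\Sigma_t+\sum_iJ_i\Big(\frac{L_h}2-a_i\Big).
\]
We have $\sum_ip_ia_i=\eta\Sigma_t$, and Cauchy--Schwarz gives $\norm{\bp_t}_1\le\eta\sqrt{d\Sigma_t/2}$. Let $Y_t$ be the martingale that starts at $0$ and has increments $\sum_i(J_i-p_i)(L_h/2-a_i)$. Then
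\begin{equation}\label{eq:drift}
V_{t+1}-V_t-(Y_{t+1}-Y_t)\le-\frac\eta2\Sigma_t+\frac\eta2L_h\sqrt{\frac{d\Sigma_t}2}
\le-\frac{\delta\eta}2\Sigma_t+\frac{d\Delta L_h^2}{8(1-\delta)\Gamma}.
\end{equation}
The last inequality completes the square and uses $\eta=2\Delta/\Gamma$.

\medskip\noindent\textbf{One phase.}
Let $\sigma$ be the first $t\le T$ at which one of three events holds: step $t-1$ moved more than one coordinate, at least $N_j$ moves have been made, or $Y_t>F/\log^2d$. Set $\sigma=\infty$ if there is no such $t$. We claim that for all $t\le T$ with $t<\sigma$,
\begin{equation}\label{eq:phase}
V_t+\frac\delta2W_t\le V_0+\frac{A_j}{8(1-\delta)\Gamma}+\frac F{\log^2d}\le3F .
\end{equation}
This follows by summing \eqref{eq:drift}, once we check inductively that no probability is capped. Suppose $V_t\le3F$. Lemma~\ref{lem:damping} gives $f_h(\bq)\le V_t+\Delta f_h(\bq)$, so $f_h(\bq)\le4F$ and $\norm\bg^2\le8F$. By clipping and $1/d\le F/\log^{12}d$, for large $d$,
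\begin{equation}\label{eq:small}
a_i\le\sqrt{16F\log d/d}\le\frac F{\log^5d},\qquad \sum_i\eta a_ib_i\le\eta dF\le d^{-2}.
\end{equation}
So step $t$ is uncapped, and the claim holds.

We now show that $\sigma=\infty$ with high probability. The sums below run over $t<\min\{\sigma,T\}$. By \eqref{eq:small} each $\eta\Sigma_t$ is at most $F$, so \eqref{eq:phase} gives $\sum_t\eta\Sigma_t\le7F/\delta$. Also $\eta T\le2h^{(j)}/\Gamma\le4h^{(j)}$. By Cauchy--Schwarz,
\[
\sum_t\norm{\bp_t}_1\le\Big(\frac{d\eta T}2\sum_t\eta\Sigma_t\Big)^{1/2}\le\Big(\frac{14h^{(j)}\cI}\delta\Big)^{1/2}.
\]
The right side is $\sqrt{14Knd\ell}/\delta$ for $j=1$ and $\sqrt{14}\,n/\delta$ for $j=2$. For large $D$ it is at most $N_j/2$ in both cases. The three stopping events are now bounded as follows.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item A multiple move has probability at most $\E\sum_t\norm{\bp_t}_1^2\le1/d$.
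\item The number of moves minus $\sum_t\norm{\bp_t}_1$ is a stopped martingale with variance at most $N_j/2$. So the number of moves reaches $N_j$ with probability at most $2/N_j$.
\item We have $|L_h/2-a_i|\le F/\log^5d$ and $\sum_ip_i(a_i+L_h/2)\le\frac32\eta\Sigma_t+d\Delta L_h^2/(8\Gamma)$. So the stopped martingale $Y$ has variance $O(F^2/(\delta\log^5d))$. It exceeds $F/\log^2d$ with probability $O(1/(\delta\log d))$.
\end{itemize}
Hence \eqref{eq:phase} holds at $t=T$ with high probability.

\medskip\noindent\textbf{Both phases.}
Let $\Gamma_*=\min\{\gamma+1,2\log(d/N)\}\le2\ell$. Since $N\ge n$, we have $\log(d/N_1)\ge\frac14\log(d/N)$ and $\log(d/N_2)\ge(1-\delta)\log(d/N)$. Thus $\Gamma(N_1)\ge\Gamma_*/8$ and $\Gamma(N_2)\ge(1-7\delta)\Gamma_*$. The hypothesis $V_0\le F$ holds in phase~1 by \eqref{eq:start}, and in phase~2 by \eqref{eq:Aj} and \eqref{eq:phase} for phase~1. Applying \eqref{eq:phase} twice gives
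\[
f(\bq_{\rm out})\le\frac{\delta F}\ell+\sum_{j=1}^2\frac{A_j}{8(1-\delta)\Gamma(N_j)}+\frac{2F}{\log^2d}\le(1+O(\delta)+o(1))\,\frac F{8\Gamma_*}.
\]
Choosing $\delta$ to be a small multiple of $\min\{\varepsilon,1\}$ completes the proof. \qed

\section{Lower Bound for Diffuse Crossings}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We measure an endpoint by $f_h$, with $h$ determined by the number of moves that remain. Every diffuse move then raises this potential on average. Fix $\delta<1/12$ and put
\[
c^2=2(1+\delta)\log(d/N),\qquad F=\frac{\cI}{8c^2d}.
\]

\noindent\textbf{The schedule.}
The function $h\psi(h)$ increases from $0$ to $\rank\bH$, which is at least $R$ by \eqref{eq:spectral}. Define $h_0$ by $h_0\psi(h_0)=\sqrt R$. On $[0,h_0]$ we have $\psi(h)\le\min\{\tr\bH,\sqrt R/h\}$, so $\int_0^{h_0}\psi^2\le2\sqrt R\tr\bH=o(\cI)$. For $k\ge0$ set
\[
\Delta_k=\frac{2c^2}{\psi(h_k)},\qquad h_{k+1}=h_k+\Delta_k,\qquad L_k=\frac{\psi(h_k)}d,\qquad S_k=\frac{1-6\delta}4\sum_{j\ge k}L_j .
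\]
Then $h_k\to\infty$, and $\Delta_k/h_k\le2c^2/\sqrt R=o(1)$ uniformly in $k$. Since $\psi$ decreases and $h\psi(h)$ increases, $\psi$ varies by a factor $1+o(1)$ on each interval $[h_k,h_{k+1}]$. Using $L_j/4=\Delta_j\psi(h_j)^2/(8c^2d)$, we obtain
\[
S_k=\frac{1-6\delta+o(1)}{8c^2d}\int_{h_k}^\infty\psi^2 .
\]
With \eqref{eq:spectral} and $\log d\le R^{1/12}$, this gives for large $D$ and $d$
\begin{equation}\label{eq:schedule}
S_0\ge(1-7\delta)F,\qquad S_k\le\min\Big\{F,\frac{\psi(h_k)}{4K}\Big\},\qquad L_k\le\frac{8c^2F}R\le FR^{-5/6}.
\end{equation}

\noindent\textbf{Conditions on the instance.}
Since $\norm{\bB_h}\le1/h$, each $\bB_{h_k}$ has trace at least $\sqrt R$ times its norm. Apply Lemma~\ref{lem:forms} to the coordinate vectors and to the direction of $\bq_0-\bw$, and take a union bound. With high probability, for all $i$ and all $k\le\exp(R^{1/4})$,
\begin{equation}\label{eq:diag}
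(1-\delta)L_k\le(\bB_{h_k})_{ii}\le2L_k,\qquad f_{h_k}(\bq_0)\ge\frac{\psi(h_k)}{4K}\ge S_k .
\end{equation}
Here we used $f_h(\bq)=\frac12(\bq-\bw)^\top\bB_h(\bq-\bw)$ for the quadratic loss. Fix $\bH$ and $\bw$ such that \eqref{eq:diag} holds and Lemma~\ref{lem:profile}(b) holds on the range of $\bH$.

\medskip\noindent\textbf{One move.}
Fix $T\le\exp(R^{1/4})$ and define $X_k=f_{h_k}(\bq_{T-k})-S_k$ for $0\le k\le T$. Then $X_T\ge0$. For $k<T$, condition on the sequence up to $\bq=\bq_{T-k-1}$. Let $I$ be the next coordinate moved, let $\bg=\nabla f_{h_k}(\bq)$, and let $m=c\rho(\bg)$. Diffuseness bounds $\E g_I^2$ by the average of the $N$ largest values of $g_i^2$. So $\E g_I^2\le m^2$ by Lemma~\ref{lem:profile}(b). Since $\Delta_k\norm{\bB_{h_k}}=o(1)$,
\[
f_{h_k}(\bq)-f_{h_{k+1}}(\bq)=\frac{\Delta_k}2\,\bg^\top(\bI+\Delta_k\bB_{h_k})^{-1}\bg\ge(1-\delta)\frac{m^2}{L_k}.
\]
The move itself changes $f_{h_k}$ by $\pm g_I+\frac12(\bB_{h_k})_{II}$. Therefore
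\begin{equation}\label{eq:increment}
X_k-X_{k+1}\ge(1-\delta)\frac{m^2}{L_k}-|g_I|+\frac{1-\delta}2L_k-\frac{1-6\delta}4L_k
=(1-\delta)\frac{m^2}{L_k}-|g_I|+\frac{1+4\delta}4L_k .
\end{equation}
Let $\theta=R^{1/3}/F$, so that $\theta L_k\le\delta$ by \eqref{eq:schedule}. There are two cases.

If $f_{h_k}(\bq)\le4F$, then Cauchy--Schwarz gives $g_i^2\le2(\bB_{h_k})_{ii}f_{h_k}(\bq)\le16L_kF$. Thus $\theta|g_I|\le4R^{-1/12}\le1$, and
\[
\E e^{\theta|g_I|}\le\exp(\theta m+\theta^2m^2)\le\exp\big(\theta m+\theta\delta m^2/L_k\big).
\]
With \eqref{eq:increment} this yields
\[
\E e^{-\theta(X_k-X_{k+1})}\le\exp\Big(\theta\Big[m-(1-2\delta)\frac{m^2}{L_k}-\frac{1+4\delta}4L_k\Big]\Big)\le1 ,
\]
because $m-(1-2\delta)m^2/L_k\le L_k/(4(1-2\delta))\le(1+4\delta)L_k/4$.

If $f_{h_k}(\bq)>4F$, the triangle inequality gives $f_{h_k}(\bq_{T-k})\ge(2\sqrt F-\sqrt{L_k})^2\ge2F$. Thus $X_k\ge F$.

\medskip\noindent\textbf{All moves.}
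Together the two cases give $\E e^{-\theta X_k}\le\E e^{-\theta X_{k+1}}+\exp(-R^{1/3})$. Hence $\E e^{-\theta X_0}\le2$, and $\Pr(X_0\le-\delta F)\le2\exp(-\delta R^{1/3})$. Outside this event,
\[
f(\bq_T)\ge f_{h_0}(\bq_T)=X_0+S_0\ge(1-8\delta)F .
\]
A union bound over $T\le\exp(R^{1/4})$ and a small choice of $\delta$ complete the proof. \qed

\subsection{Diffuseness of QAR}\label{app:serial}

\paragraph{Algorithm~\ref{alg:qar}.} Consider a step before the stopping time $\sigma$ of Appendix~\ref{app:upper}. Given the history and the event that exactly one coordinate moves, that coordinate is $i$ with probability proportional to $p_i/(1-p_i)$. By Proposition~\ref{prop:gain}, at least $N_j\ge N$ coordinates share the largest value, so this probability is at most $1/N$. Delete the idle steps. If the instance is exceptional, a stopping event occurs, or the algorithm ends, continue with uniformly chosen coordinates, discarding any multiple move. The resulting sequence is $N$-diffuse and agrees with the algorithm with high probability.

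\paragraph{Proof of Remark~\ref{rem:parallel}.} Within a step, give coordinate $i$ an exponential clock of rate $\nu_i=-\log(1-p_i)\in[p_i,2p_i]$. Perform in order the moves whose clocks ring before time $1$. This reproduces the parallel step, and $\norm{\boldsymbol\nu}_1\ge2N\norm{\boldsymbol\nu}_\infty$. The total rate of the clocks that ring has mean at most $\norm{\boldsymbol\nu}_1/4$. By Hoeffding's inequality it exceeds $\norm{\boldsymbol\nu}_1/2$ with probability at most $e^{-N/4}$. Until that happens, each coordinate rings next with probability at most $2\norm{\boldsymbol\nu}_\infty/\norm{\boldsymbol\nu}_1\le1/N$. Since $N\ge\log^{12}d$, a run of polynomial length agrees with an $N$-diffuse sequence with high probability. \qed

\section{Proof of Theorem~\ref{thm:qat}}\label{app:qat}

Since $f(\bq)\ge\frac12\lambda_n\norm{\bU(\bq-\bw)}^2$, it suffices to show that, with high probability,
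\begin{equation}\label{eq:qat-goal}
\norm{\bU(Q(\bw+\by)-\bw)}\ge c_0\,n/\sqrt d\qquad\text{for all }\by\in\cS .
\end{equation}
Constants below depend only on $\tau$ and $K$. By Lemma~\ref{lem:forms}, with high probability every column of $\bU$ has squared norm at most $2n/d$, and $\norm{\bU(Q(\bw)-\bw)}^2\le2Kn$.

\medskip\noindent\textbf{Large displacements.}
For a constant $C_1\ge1$ to be chosen, let
\[
I=\big\{i:\ \tfrac12-C_1\sqrt{n/d}\le w_i<\tfrac12\big\}.
\]
If $D\ge C_1^2$, then $|I|\ge c_1C_1\sqrt{nd}$ with high probability, where $c_1>0$ depends only on $\tau$. Apply Lemma~\ref{lem:profile}(a) with $z=1$ and $\delta=1/10$. For large $D$, every unit vector $\mathbf e\in\cS$ has $e_i>1/\sqrt d$ for at least $|I|/10$ indices in $I$. If $\by=\alpha\mathbf e$ with $\alpha\ge C_1\sqrt n$, all of these coordinates cross the boundary at $\frac12$. Because $Q$ is monotone, every other coordinate contributes a nonnegative term to
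\[
\ip{\mathbf e}{Q(\bw+\by)-Q(\bw)}\ge\frac{|I|}{10\sqrt d}\ge\frac{c_1C_1}{10}\sqrt n .
\]
Choose $C_1$ so that $c_1C_1/10\ge\sqrt{2K}+1$. Then the left side of \eqref{eq:qat-goal} is at least $\sqrt n\ge n/\sqrt d$ whenever $\norm\by\ge C_1\sqrt n$.

\medskip\noindent\textbf{Counting nearby cells.}
Let $r=(C_1+4\tau)\sqrt n$, and let $X$ be the number of endpoints $Q(\bw+\by)$ with $\by\in\cS$ and $\norm\by\le r$. Fix $\bU$ satisfying the column bound.

For each such endpoint, the set of $\by\in\cS$ for which $\bw+\by$ lies in its closed cell is a polyhedron. The point of least norm in this polyhedron has norm at most $r$ and lies in the span of the active normals. It is therefore the least-norm solution in $\cS$ of a system $\bw_S+\by_S=\boldsymbol\zeta$, where $|S|=j\le n$, the columns $\bU_S$ are linearly independent, and $\boldsymbol\zeta$ has half-integer entries. For given $S$ and $\boldsymbol\zeta$, this solution depends on $\bw$ only through $\bw_S$. Almost surely, then, no coordinate of $\bw+\by$ outside $S$ is a half-integer, and the solution lies in at most $2^j$ of the polyhedra.

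The vector $\boldsymbol\zeta-\bw_S$ must lie in the image under $\bU_S^\top$ of the ball of radius $r$ in $\R^n$. By Hadamard's inequality, this ellipsoid has volume at most $(2\pi e/j)^{j/2}r^j(2n/d)^{j/2}$. The density of $w_i$ sums to at most $\nu=1+1/(\sqrt{2\pi}\tau)$ over any translate of $\mathbb Z$. So the expected number of admissible $\boldsymbol\zeta$ is at most $\nu^j$ times that volume. Hence
\[
\E X\le1+\sum_{j=1}^n\Big(\frac{2\nu ed}{j}\Big)^j\Big(\frac{4\pi e\,r^2n}{jd}\Big)^{j/2}
\le1+\sum_{j=1}^n\Big(C\sqrt{\frac dn}\Big)^j\Big(\frac nj\Big)^{3j/2}\le\Big(C_2\sqrt{\frac dn}\Big)^n ,
\]
where we used $(n/j)^j\le e^n$. By Markov's inequality, $X\le(2C_2\sqrt{d/n})^n$ with high probability.

\medskip\noindent\textbf{Small displacements.}
Let $\bw^\perp$ be the projection of $\bw$ onto $\cS^\perp$, and define
\[
\mathcal C=\big\{Q(\bw^\perp+\by):\ \by\in\cS,\ \norm\by\le(C_1+2\tau)\sqrt n\big\}.
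\]
With high probability $\norm{\bU\bw}\le2\tau\sqrt n$. On this event, $\mathcal C$ contains every $Q(\bw+\by)$ with $\by\in\cS$ and $\norm\by\le C_1\sqrt n$, and $|\mathcal C|\le X$. In particular, the event $|\mathcal C|\le(2C_2\sqrt{d/n})^n$ has high probability. That event and the set $\mathcal C$ depend only on $(\bU,\bw^\perp)$.

Given $(\bU,\bw^\perp)$, the vector $\bU\bw$ has law $\mathcal N(0,\tau^2\bI_n)$. Bounding its density by its maximum gives, for each $\bq\in\mathcal C$,
\[
\Pr\Big(\norm{\bU\bq-\bU\bw}\le\frac{c_0n}{\sqrt d}\ \Big|\ \bU,\bw^\perp\Big)\le\Big(\frac{\sqrt e\,c_0}\tau\sqrt{\frac nd}\Big)^n .
\]
A union bound over $\mathcal C$ gives $(2\sqrt e\,C_2c_0/\tau)^n$, which is at most $2^{-n}$ for a small enough $c_0\le1$. This proves \eqref{eq:qat-goal}. \qed

\section*{AI Use Statement}

This paper, including its proofs, was written by an AI system. It reports no experiments, and the proofs have not been checked by a proof assistant.

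\end{document}
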